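# Optimal Thresholds for the U-statistic Test of Structure in Undirected Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounliphone and Blaschko proposed to detect the edges of a graphical model by thresholding the empirical precision matrix. Their threshold depends on the spectrum of that matrix, on the largest eigenvalue of the covariance of the sample covariance, and on an unspecified multiplier $\mu$. We determine, up to absolute constants, the smallest threshold that this spectral information supports in finite samples. The result holds for one edge and for the whole graph, and assumes only finite fourth moments and a sample size $n\ge C_0p$ in dimension $p$. The lower bounds are attained by Gaussian mixtures, for every spectrum whose two largest precision eigenvalues are comparable. As a consequence, the smallest multiplier that makes the original test sound at level $\delta$ is of exact order $(p^{1/8}+\delta^{-1/2})/\Phi^{-1}(1-\delta/2)$.

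## 1 Introduction

The zeros of the precision matrix $\Theta=\Sigma^{-1}$ are the missing edges of a Gaussian graphical model (Dempster, 1972), and for other distributions they describe the partial correlation graph. When observations are plentiful, the simplest way to find these zeros is to invert the sample covariance $\hat\Sigma$ and discard the small entries of $\hat\Theta=\hat\Sigma^{-1}$. We ask how large an entry must be before it can be trusted, when the distribution is unknown.

Bounliphone and Blaschko (2016) gave an answer in terms of $\lambda_{\max}$, the largest eigenvalue of $\operatorname{Cov}(\hat\Sigma)$. To first order their threshold is $\mu z\sqrt{2\lambda_{\max}}\,\|\hat\Theta^2\|_F$, where $z$ is a normal quantile. The constant $\mu$ depends on the distribution and is set to one in their experiments. They ask whether the growth of the threshold with the number of variables can be reduced. Popordanoska et al. (2022) give an asymptotic version with the operator norm in place of the Frobenius norm. Both derivations bound $\|\hat\Sigma-\Sigma\|$ by $z\sqrt{2\lambda_{\max}}$, which is too small by a factor of order $\sqrt p$ already for standard Gaussian data. They therefore leave open which thresholds of this kind are valid.

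Other work on non-Gaussian precision matrices uses different information. Wasserman, Kolar and Rinaldo (2013) prove normal approximations in increasing dimension. Chang and Kuchibhotla (2026) obtain asymptotic normality of a debiased entry under fourth-moment conditions when $p\log^2n=o(n)$. Anisotropic local laws control entries of the resolvent under independence or concentration assumptions much stronger than a variance bound (Knowles and Yin, 2017; Fan et al., 2026; Ma and Misiakiewicz, 2026).

The closest result is Theorem 11 of Dereziński et al. (2021). In our notation, for $\Sigma=I$, it bounds the bias of a rescaled $\hat\Theta$ by $O(\lambda_{\max}\sqrt p)$, assuming also that $\hat\Sigma$ is spectrally close to $\Sigma$ with high probability. Their lower bound is of order $p/n$. We bound the whole entrywise error for every spectrum without that assumption, and show that the order $\lambda_{\max}\sqrt p$ is attained.

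Let $\theta_1\ge\dots\ge\theta_p$ be the eigenvalues of $\Theta$, and set $\theta_{p+1}=0$. We show that the optimal threshold for the whole graph is of order

$$
\min_{0\le r\le p}\Big\{\theta_{r+1}+\Big(\frac{\lambda_{\max}}{\delta}\sum_{k\le r}\theta_k^4\Big)^{1/2}\Big\}+\lambda_{\max}\,\theta_1^2\,\|\Theta\|_F ,
$$

until this quantity reaches $\theta_1$, which bounds every entry of $\Theta$. The first term is forced by a single large observation and the second by a bias of inversion. The original threshold turns out to be wrong by a factor $p^{1/8}$ in the worst case, far less than the $\sqrt p$ missing from its derivation.

For the upper bound we add observations one at a time while removing a ridge term, so that the inverse is nearly a martingale. This is a discrete form of the method of characteristics (see von Soosten and Warzel, 2019). We keep the path positive definite with the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), in the variational form of Allen-Zhu, Liao and Orecchia (2015).

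## 2 Preliminary definitions

In this section we fix the testing problem and recall the existing thresholds. Throughout, $p\ge2$ and $0<\delta\le1/4$. The observations $X_1,\dots,X_n$ are independent copies of $X\in\mathbb R^p$, which has finite fourth moments and an invertible covariance $\Sigma$.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $\theta$, $\hat\theta$ | Eigenvalues of $\Theta$ and $\hat\Theta$, in decreasing order |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm; Frobenius norm |
| $\Vert\theta\Vert_q$ | $(\sum_k\theta_k^q)^{1/q}$ |
| $z$ | $\Phi^{-1}(1-\delta/2)$, which is at most $\delta^{-1/2}$ |
| $c$, $C$ | Positive absolute constants; numbered constants are fixed |
| $\asymp$ | Equality up to absolute constant factors |

### 2.1 Testing for edges

For $i\ne j$ we test $H_0(i,j):\Theta_{ij}=0$. A threshold $t$ rejects this hypothesis when $|\hat\Theta_{ij}|>t$. Nothing is rejected when $\hat\Sigma$ is singular.

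**Definition 1.** (Soundness) A threshold is *edgewise sound* if each true null hypothesis is rejected with probability at most $\delta$. It is *familywise sound* if the probability of rejecting any true null hypothesis is at most $\delta$.

### 2.2 The U-statistic estimator and the eigenvalue threshold

Let $\hat\Sigma=\frac1{n-1}\sum_k(X_k-\bar X)(X_k-\bar X)^T$. It is translation invariant, so we assume $\mathrm EX=0$. For symmetric $A$, the decomposition of Hoeffding (1948) gives

$$
\operatorname{Var}\operatorname{Tr}(A\hat\Sigma)=\frac1n\operatorname{Var}(X^TAX)+\frac{2}{n(n-1)}\operatorname{Tr}(A\Sigma A\Sigma).\tag{2.1}
$$

Let $\Lambda$ be the maximum of (2.1) over $\|A\|_F\le1$. The quantity $\lambda_{\max}$ is the largest eigenvalue of the covariance of $(\hat\Sigma_{ij})_{i\le j}$, so $\lambda_{\max}\le\Lambda\le2\lambda_{\max}$.

With $\varepsilon=z\sqrt{2\lambda_{\max}}$, define

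$$
t^{(m)}=\varepsilon\Big(\sum_{k\le m}\frac{\hat\theta_k^4}{(1-\varepsilon\hat\theta_k)^2}\Big)^{1/2}\tag{2.2}
$$

if $\varepsilon\hat\theta_1<1$, and $t^{(m)}=\infty$ otherwise. The threshold of Bounliphone and Blaschko is $\mu t^{(p)}$. That of Popordanoska et al. is $t^{(1)}$.

**Remark 1.** We treat $\lambda_{\max}$, or a bound $\lambda\ge\Lambda$, as known, whereas the implementations in those papers estimate it. Some prior information is necessary in finite samples, by the argument of Bahadur and Savage (1956). Indeed, adding a Gaussian component of arbitrarily small weight can make any covariance a multiple of the identity. A test that is sound for all distributions and uses only the data therefore has power at most $\delta$.

## 3 Structure Discovery with a Sound Threshold

In this section we bound the entries of $\hat\Theta$ in terms of $\theta$, and then show that $\hat\theta$ may be used in its place.

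**Definition 2.** (Spectral thresholds) For $\lambda>0$, let

$$
s_r=\Big(\frac\lambda\delta\sum_{k\le r}\theta_k^4\Big)^{1/2},\qquad \tau=\min_{0\le r\le p}(\theta_{r+1}+s_r),\qquad \tau_1=\min(\theta_1,s_1),
$$

$$
\psi(\theta)=\tau+\lambda\theta_1^2\|\theta\|_2,\qquad \psi_1(\theta)=\tau_1+\lambda\theta_1^2\|\theta\|_2 .
$$

Note that $\tau_1\le\tau\le\theta_1$.

### 3.1 Distortion of the precision matrix

In this subsection we assume $\Lambda\le\lambda$, $n\ge C_0p$, and

$$
\lambda\theta_1^2\le c_0\delta,\qquad \lambda\theta_1\|\theta\|_2\le c_0 .\tag{3.1}
$$

The constants $C_0\ge6$ and $c_0\le1/4$ are chosen in Appendix A. Under (3.1) we have $\tau_1=s_1$. If (3.1) fails then $\psi\ge\psi_1\ge c_0\theta_1$, so this condition only excludes thresholds of order $\theta_1$ or larger.

We remove the centering by appending a constant coordinate. Put $d=p+1$, $\gamma=1-d/n\ge3/4$, and

$$
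y_k=n^{-1/2}(\Theta^{1/2}X_k,\,1),\qquad S_k=\sum_{l\le k}y_ly_l^T,\qquad a_i=(\Theta^{1/2}e_i,\,0).
$$

Then $\mathrm E\,y_ky_k^T=I/n$. By the Schur complement formula, if $S_n$ is invertible then so is $\hat\Sigma$, and

$$
\frac{n-p-1}{n-1}\hat\Theta_{ij}-\Theta_{ij}=\gamma\,a_i^T(S_n^{-1}-\gamma^{-1}I)\,a_j .\tag{3.2}
$$

Let $B=\sqrt{2\lambda}\operatorname{diag}(\Theta,0)+2n^{-1/2}I$, with eigenvalues $b_1\ge\dots\ge b_d$, and let $\eta=\|B\|\,\|B\|_F$. Note that $\eta\ge\|B\|^2\ge1/n$.

**Lemma 1.** (Variance of quadratic forms) *For symmetric $A$ and $y=y_k$,*

$$
n\operatorname{Var}(y^TAy)\le\operatorname{Tr}(ABAB).\tag{3.3}
$$

*Moreover, $\|B\|\le C\sqrt\lambda\,\theta_1$, $\ \eta\le C\lambda\theta_1\|\theta\|_2$, and $\sum_{k\le r}\theta_k^2b_k^2\le C\delta s_r^2$ for $r\le p$.*

*Proof.* Let $Z=\Theta^{1/2}X$. Let $A_0$ be the upper left $p\times p$ block of $A$, and let $v$ consist of the first $p$ entries of its last column. By (2.1),

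$$
n\operatorname{Var}(y^TAy)=\frac1n\operatorname{Var}(Z^TA_0Z+2v^TZ)\le2\lambda\operatorname{Tr}(A_0\Theta A_0\Theta)+\frac8n\|v\|^2 .
$$

Since $2\|v\|^2\le\|A\|_F^2$, this is at most $\operatorname{Tr}(ABAB)$.

In an eigenbasis of $\Theta$ we have $\operatorname{Var}(Z_iZ_j)\le n\lambda\theta_i\theta_j$. These variances sum to $\mathrm E\|Z\|^4-p\ge p^2/2$. Hence $n^{-1/2}\le\sqrt{2\lambda}\,\bar\theta$, where $\bar\theta=\operatorname{Tr}\Theta/p$, and so $b_k\le\sqrt{2\lambda}(\theta_k+2\bar\theta)$. The three bounds now follow from $\bar\theta\le\theta_1$, from $\sqrt p\,\bar\theta\le\|\theta\|_2$, and from

$$
\bar\theta^2\sum_{k\le r}\theta_k^2\le\frac1r\Big(\sum_{k\le r}\theta_k^2\Big)^2\le\sum_{k\le r}\theta_k^4 .\qquad\square
$$

**Lemma 2.** (Positivity of the path) *With probability at least $1-\delta/8$,*

$$
S_k\succeq(k/n-1/4)I\quad\text{for all }0\le k\le n.\tag{3.4}
$$

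*Proof.* See Appendix A. $\square$

Let $\sigma$ be the first $k$ at which (3.4) fails, or $n$ if there is none. For $k\le\sigma$ define

$$
G_k=\big(\gamma(1-k/n)I+S_k\big)^{-1}.
$$

This path runs from $G_0=\gamma^{-1}I$ to $G_n=S_n^{-1}$. Write $\mathrm E_k$ for expectation given $y_1,\dots,y_k$. At a step $k<\sigma$ we have $\|G_k\|\le2$, and we abbreviate

$$
H=(G_k^{-1}-\gamma I/n)^{-1},\qquad y=y_{k+1},\qquad q=y^THy .
$$

The matrix $H$ is determined by $y_1,\dots,y_k$ and satisfies $0\prec H\preceq3I$. The Sherman–Morrison and resolvent identities give

$$
G_{k+1}=H-\frac{Hyy^TH}{1+q},\qquad \Big\|H-G_k-\frac\gamma nH^2\Big\|\le\frac C{n^2}.\tag{3.5}
$$

We split $G_\sigma-G_0=\mathcal D+\mathcal M$ into a drift and a martingale part:

$$
\mathcal D=\sum_{k<\sigma}(\mathrm E_kG_{k+1}-G_k),\qquad\mathcal M=\sum_{k<\sigma}(G_{k+1}-\mathrm E_kG_{k+1}).
$$

**Lemma 3.** (Drift) *With probability at least $1-\delta/8$, $\ \theta_1\|\mathcal D\|\le C\psi_1$.*

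*Proof.* Fix $k<\sigma$, and take all variances and covariances conditionally. Let $\pi_k=\mathrm E_k(1+q)^{-1}$. Then

$$
\mathrm E_k\frac{Hyy^TH}{1+q}=\frac{\pi_k}nH^2+K,\qquad K=\operatorname{Cov}\Big(Hyy^TH,\frac1{1+q}\Big).
$$

By (3.3), $n\operatorname{Var}q\le9\|B\|_F^2$, and $n\operatorname{Var}[(v^THy)^2]\le81\|B\|^2$ for unit vectors $v$. The function $x\mapsto(1+x)^{-1}$ is 1-Lipschitz on $[0,\infty)$, so Cauchy–Schwarz gives $\|K\|\le27\eta/n$.

The second derivative of this function is at most 2. Therefore

$$
\big|\pi_k-(1+\operatorname{Tr}H/n)^{-1}\big|\le\operatorname{Var}q\le9\sqrt d\,\eta/n\le9\eta .
$$

Let $m_k=\operatorname{Tr}G_k/n$. Our choice of $\gamma$ makes $(1+m_0)^{-1}=\gamma$, and (3.5) gives $|\operatorname{Tr}H/n-m_k|\le C/n$. Thus $|\pi_k-\gamma|\le|m_k-m_0|+C\eta$. Substituting into (3.5), we obtain

$$
\|\mathrm E_kG_{k+1}-G_k\|\le\frac Cn\big(|m_k-m_0|+\eta\big).\tag{3.6}
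$$

The same bound holds for $|\mathrm E_km_{k+1}-m_k|$, because $d\le n$.

Since $y^TH^2y/(1+q)\le3$, we also have $|m_{k+1}-m_k|\le C/n$. By Doob's inequality, with probability at least $1-\delta/8$, the martingale part of $m_{k\wedge\sigma}$ stays within $C(n\delta)^{-1/2}$ of zero. On this event the discrete Gronwall inequality gives

$$
\max_{k\le\sigma}|m_k-m_0|\le C\big(\eta+(n\delta)^{-1/2}\big).
$$

Summing (3.6) gives the same bound for $\|\mathcal D\|$. Lemma 1 and $n^{-1/2}\le\|B\|$ finish the proof. $\square$

To treat all entries together, fix an $r$ attaining the minimum in $\tau$. Let $\Pi$ project onto the first $r$ eigenvectors of $\operatorname{diag}(\Theta,0)$. For $i\le p$ put $h_i=\Pi a_i$ and $h_{p+i}=a_i-h_i$. The matrix $\Theta'=\sum_{i\le p}h_ih_i^T$ has nonzero eigenvalues $\theta_1,\dots,\theta_r$, and

$$
\sum_{j>p}h_jh_j^T\preceq\theta_{r+1}I\preceq\tau I.\tag{3.7}
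$$

**Lemma 4.** (Fluctuation) *Each of the following holds with probability at least $1-\delta/4$.*

*(a) For a fixed pair $i,j\le p$, $\ |a_i^T\mathcal Ma_j|\le Cs_1$.*

*(b) For all $i\le p$ and $j\le2p$ simultaneously, $|h_i^T\mathcal Mh_j|\le C\tau$.*

*Proof.* At a step $k<\sigma$ let $Q=HBH$. By (3.3) and $B\succeq n^{-1/2}I$, every vector $h$ satisfies

$$
n\,\mathrm E_k(h^THy)^4\le\|Hh\|^4/n+(h^TQh)^2\le2(h^TQh)^2.\tag{3.8}
$$

Hence $\mathrm E(a_i^T\mathcal Ma_j)^2\le C\theta_1^2\|B\|^2\le C\delta s_1^2$, and Chebyshev's inequality proves (a).

For (b), set

$$
u_j=h_j^THy,\qquad w_j=u_j/\sqrt{1+q},\qquad W=\sum_{i\le p}u_i^4 .
$$

Then $h_i^T\mathcal Mh_j=-\sum_{k<\sigma}(w_iw_j-\mathrm E_kw_iw_j)$. We first record three estimates for a single step.

The $l$-th eigenvalue of $Q$ is at most $9b_l$. By (3.8), von Neumann's trace inequality and Lemma 1, there is a constant $C_1\ge1$ such that

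$$
n\,\mathrm E_kW\le2\operatorname{Tr}(\Theta'Q\Theta'Q)\le2\operatorname{Tr}(\Theta'^2Q^2)\le162\sum_{l\le r}\theta_l^2b_l^2\le C_1\delta\tau^2 .\tag{3.9}
$$

By (3.7),

$$
\sum_{j>p}w_j^2\le\tau\,\frac{y^TH^2y}{1+q}\le3\tau .\tag{3.10}
$$

Finally, let $x\in\mathbb R^{2p}$ be a unit vector. Then $|\sum_{j\le p}x_ju_j^2|\le\sqrt W$. Also $\sum_{j>p}x_ju_j^2=y^TAy$ for $A=H(\sum_{j>p}x_jh_jh_j^T)H$, and (3.7) gives $\|A\|_F\le9\tau$. By (3.3), $n\,\mathrm E_k(y^TAy)^2\le(d/n+\|B\|^2)\|A\|_F^2$. Therefore

$$
n\,\mathrm E_k\Big(\sum_{j\le2p}x_ju_j^2\Big)^2\le C\tau^2 .\tag{3.11}
$$

*Truncation.* Let $\chi=\mathbf 1\{W\le8C_1\tau^2\}$. By (3.9) and a union bound, $\chi=1$ at every step $k<\sigma$ with probability at least $1-\delta/8$. When $\chi=0$, (3.10) gives $|w_iw_j|\le\sqrt W+3\tau\le4W/\tau$. Hence

$$
\sum_{k<\sigma}\mathrm E_k\big[(1-\chi)|w_iw_j|\big]\le C\tau .
$$

It therefore suffices to bound $U_{ij}=\sum_{k<\sigma}(\chi w_iw_j-\mathrm E_k\chi w_iw_j)$.

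*Fourth moments.* The martingale Rosenthal inequality (Burkholder, 1973, Theorem 21.1) states that martingale differences $\xi_k$ satisfy

$$
\mathrm E\Big(\sum\xi_k\Big)^4\le C\,\mathrm E\Big(\sum\mathrm E_{k-1}\xi_k^2\Big)^2+C\sum\mathrm E\xi_k^4 .
$$

With Cauchy–Schwarz in $k$, and summing over $i\le p$ and $j\le2p$, this yields

$$
\sum_{i,j}\mathrm EU_{ij}^4\le C\,\mathrm E\sum_{k<\sigma}\Big[n\sum_{i,j}(\mathrm E_ku_i^2u_j^2)^2+\chi\sum_{i,j}w_i^4w_j^4\Big].
$$

By duality, Cauchy–Schwarz and (3.11),

$$
\sum_j(\mathrm E_ku_i^2u_j^2)^2=\sup_{\|x\|=1}\Big(\mathrm E_k\Big[u_i^2\sum_jx_ju_j^2\Big]\Big)^2\le\frac{C\tau^2}n\,\mathrm E_ku_i^4 .
$$

By (3.10), $\chi\sum_{i,j}w_i^4w_j^4\le\chi W(W+9\tau^2)\le C\tau^2W$. Now (3.9) gives $\sum_{i,j}\mathrm EU_{ij}^4\le C\delta\tau^4$. By Markov's inequality, $\max|U_{ij}|\le C\tau$ with probability at least $1-\delta/8$. $\square$

**Theorem 1.** (Entrywise distortion) *Suppose that $\Lambda\le\lambda$, $n\ge C_0p$, and (3.1) holds. With probability at least $1-\delta/2$, $\hat\Sigma$ is invertible and*

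$$
\max_{i,j}\Big|\frac{n-p-1}{n-1}\hat\Theta_{ij}-\Theta_{ij}\Big|\le C\psi(\theta).
$$

*For one fixed entry, the same statement holds with $\psi_1(\theta)$.*

*Proof.* On the event of Lemma 2 we have $\sigma=n$ and $\|G_0\|,\|G_n\|\le4/3$. By (3.2) it suffices to bound $a_i^T(G_n-G_0)a_j$. For a fixed entry, apply Lemmas 3 and 4(a).

For the maximum, expand $a_i=h_i+h_{p+i}$ and $a_j=h_j+h_{p+j}$. Each of these vectors has squared norm at most $\theta_1$, so Lemmas 3 and 4(b) bound the three terms that contain $h_i$ or $h_j$. By (3.7), the remaining term is at most $3\tau$ in absolute value. $\square$

### 3.2 Hypothesis test using the empirical spectrum

Algorithm 1 describes the test. Given $\lambda$, it takes $O(np^2+p^3)$ operations.

> **Algorithm 1: Edge test with the spectral threshold**
>
> **Require:** a sample, a level $\delta$, and a bound $\lambda\ge\Lambda$.
> 1. Compute $\hat\Sigma$. If it is singular, return no edges.
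> 2. Compute $\hat\Theta$ and its eigenvalues $\hat\theta$.
> 3. Return the pairs $i\ne j$ with $|\hat\Theta_{ij}|>C_2\psi(\hat\theta)$.

**Theorem 2.** (Sound threshold) *There is an absolute constant $C_2$ such that, whenever $n\ge C_0p$ and $\Lambda\le\lambda$, the threshold $C_2\psi(\hat\theta)$ is familywise sound and $C_2\psi_1(\hat\theta)$ is edgewise sound. Condition (3.1) is not required.*

*Proof.* Let $\Pi_k$ project onto the first $k$ eigenvectors of $\Theta$, and let $e=2\sqrt{\lambda/\delta}$. The variable $\operatorname{Tr}(\Pi_k\hat\Sigma)$ has mean at most $k/\theta_k$ and variance at most $\lambda k$. It therefore exceeds $k(1/\theta_k+e)$ with probability at most $\delta/(4k)$. With probability at least $1-\delta/2$, this happens for no $k\le p$ that is a power of two. We work on that event and assume that $\hat\Sigma$ is invertible.

Ky Fan's principle gives $\sum_{l\le k}1/\hat\theta_l\le\operatorname{Tr}(\Pi_k\hat\Sigma)$. So $1/\hat\theta_{\lceil k/2\rceil}\le2(1/\theta_k+e)$ when $k$ is a power of two. Rounding a general $k$ down to a power of two, we get

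$$
1/\hat\theta_{\lceil k/4\rceil}\le2(1/\theta_k+e),\qquad1\le k\le p.\tag{3.12}
$$

Suppose first that $\lambda\theta_1^2>c_0\delta$. Then (3.12) gives $\sqrt{\lambda/\delta}\,\hat\theta_1\ge c$, so $\psi_1(\hat\theta)\ge c\hat\theta_1$. Since $|\hat\Theta_{ij}|\le\hat\theta_1$, nothing is rejected if $C_2$ is large enough.

Otherwise $e\le1/\theta_1$, and (3.12) gives $\theta_k\le4\hat\theta_{\lceil k/4\rceil}$. If $\lambda\theta_1\|\theta\|_2>c_0$, then $\lambda\hat\theta_1\|\hat\theta\|_2>c_0/32$, and again nothing is rejected.

In the remaining case (3.1) holds. If $\hat r$ attains the minimum for $\hat\theta$ in Definition 2, use $r=\min(4\hat r,p)$ for $\theta$. This gives $\psi(\theta)\le128\,\psi(\hat\theta)$, and likewise $\psi_1(\theta)\le128\,\psi_1(\hat\theta)$. Since $(n-p-1)/(n-1)\ge3/4$, Theorem 1 excludes false rejections outside a further event of probability $\delta/2$. $\square$

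## 4 Least Favourable Distributions

In this section we show that no term of the threshold can be reduced. All examples have $\Theta=\operatorname{diag}(\theta)$, so every rejection is false. We fix $p$, $\theta$, $\lambda$ and $\delta$, and let the distribution depend on $n$.

**Lemma 5.** (Poisson limit) *Let $\nu$ be a finite measure with finite support in $\mathbb R^p$, invariant under $x\mapsto-x$. Suppose that $D=I-\int xx^Td\nu\succeq I/2$ and that, for all symmetric $A$,*

$$
\int(x^T\Sigma^{1/2}A\Sigma^{1/2}x)^2d\nu\le\frac\lambda2\|A\|_F^2 .\tag{4.1}
$$

*Then for all large $n$ there is a Gaussian mixture with covariance $\Sigma$ and $\Lambda\le\lambda$. Along this sequence, $\Theta^{1/2}\hat\Sigma\Theta^{1/2}$ converges in law to*

$$
T=D+\sum_{x\in\mathcal P}xx^T,
$$

*where $\mathcal P$ is a Poisson process with intensity $\nu$, counted with multiplicity.*

*Proof.* Take $X=\Sigma^{1/2}(g+\sqrt n\,\xi)$, where $g\sim N(0,D)$ and, independently, $\xi$ has law $\nu/n$ with the remaining mass at zero. Then $\operatorname{Cov}X=\Sigma$. With $A'=\Sigma^{1/2}A\Sigma^{1/2}$,

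$$
n^{-1/2}X^TAX=\sqrt n\,\xi^TA'\xi+2\xi^TA'g+n^{-1/2}g^TA'g .
$$

The second moment of the first term is the integral in (4.1). The other two terms have $L^2$ norm $O(n^{-1/2})\|A\|_F$. By (2.1), $\limsup\Lambda\le\lambda/2$.

In the whitened sample covariance, $n^{-1}\sum g_kg_k^T$ tends to $D$ in probability, and $\sum\xi_k\xi_k^T$ converges in law to the Poisson sum. The cross terms and the sample mean tend to zero in $L^2$. $\square$

Thus $\hat\Theta$ converges in law to $\Theta^{1/2}T^{-1}\Theta^{1/2}$. By the portmanteau theorem, a strict lower bound on the limiting probability of an open event holds for all large $n$.

### 4.1 A single large observation

The first example places a rare outlier in a randomly chosen pair of coordinates. In one dimension this is the usual example showing that Chebyshev's inequality is tight for an empirical mean (Catoni, 2012).

**Lemma 6.** *Let $\theta_2\ge\theta_1/2$, $2\le r\le p$ and $L=\min(\theta_r,s_r)$. For all large $n$, a mixture from Lemma 5 satisfies*

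$$
\mathrm P\Big(\max_{i<j\le r}|\hat\Theta_{ij}|>L/25\Big)>\delta .
$$

*Proof.* Let $\Gamma=\sum_{k\le r/2}\theta_{2k}^4$. Then $\sum_{k\le r}\theta_k^4\le18\Gamma$, so $L^2\le18\lambda\Gamma/\delta$. Put $J=L/20$. For each $k\le r/2$, let $\nu$ spread mass $2\delta\theta_{2k}^4/\Gamma$ evenly over the four points

$$
x=\sqrt J\big(\pm\theta_{2k-1}^{-1/2}e_{2k-1}\pm\theta_{2k}^{-1/2}e_{2k}\big).
$$

The total mass is $2\delta$ and $\|x\|^2\le1/10$. So $D$ is diagonal and $I/2\preceq D\preceq I$. The pairs of coordinates are disjoint and $\|\Sigma^{1/2}x\|^2\le2J/\theta_{2k}^2$. The integral in (4.1) is therefore at most $(8\delta J^2/\Gamma)\|A\|_F^2\le0.36\lambda\|A\|_F^2$.

With probability $2\delta e^{-2\delta}>\delta$, the process $\mathcal P$ has exactly one point $x$. If $x$ is supported on the pair $(i,j)$, Sherman–Morrison gives

$$
\big|(\Theta^{1/2}T^{-1}\Theta^{1/2})_{ij}\big|=\frac{J}{D_{ii}D_{jj}(1+x^TD^{-1}x)}\ge\frac L{24}.\qquad\square
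$$

### 4.2 A spurious edge created by leverage

The second example has two kinds of large observation, whose contributions to $\Sigma_{12}$ cancel. One kind also has high leverage in the other coordinates. Inversion halves its influence, so the cancellation fails in $\hat\Theta_{12}$.

**Lemma 7.** *Let $\theta_1=1$, $\theta_2\ge1/2$ and $\ell=(\sum_{k\ge3}\theta_k^2)^{1/2}$. Suppose that $\lambda\ell\le1$ and $\lambda\ell^2\ge10^5$. For all large $n$, a mixture from Lemma 5 satisfies*

$$
\mathrm P\big(\hat\Theta_{12}>\lambda\ell/1000\big)>0.8 .
$$

*Proof.* The hypotheses imply $\ell\ge10^5$ and $\lambda\le10^{-5}$. Let $v_\pm=(e_1\pm e_2)/\sqrt2$. Let $\zeta=\ell^{-1}\sum_{k\ge3}\epsilon_k\theta_ke_k$ with independent uniform signs $\epsilon_k$, so that $\|\zeta\|=1$. Let $\nu$ give mass $\omega=\lambda\ell^2/50$ to each of the laws of

$$
\pm(\ell^{-1/2}v_++\zeta)\qquad\text{and}\qquad\pm\ell^{-1/2}v_- ,
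$$

where the outer signs are uniform and independent of $\zeta$. With $\kappa=\omega/\ell\le1/50$, we have $D=\operatorname{diag}(1-\kappa,1-\kappa,D_1)$, where $D_1=\operatorname{diag}(1-\lambda\theta_k^2/50)_{k\ge3}$. In particular $I/2\preceq D\preceq I$.

*The variance condition.* Take $\|A\|_F=1$. Put $f_\pm=\ell^{-1/2}\Sigma^{1/2}v_\pm$, so that $\|f_\pm\|^2\le2/\ell$. Put $\beta_k=\theta_k/\ell^2$ for $k\ge3$, so that $\|\beta\|_2=1/\ell$ and $\beta_k\le\ell^{-2}$. For the first kind of point, the quadratic form in (4.1) equals

$$
\Big(f_+^TAf_++\sum_k\beta_kA_{kk}\Big)+2\sum_k\epsilon_k\sqrt{\beta_k}\,(Af_+)_k+\sum_{k\ne l}\epsilon_k\epsilon_l\sqrt{\beta_k\beta_l}\,A_{kl}.
$$

These three terms are orthogonal, with second moments at most $9\ell^{-2}$, $8\ell^{-3}$ and $2\ell^{-4}$. For the second kind, $(f_-^TAf_-)^2\le4\ell^{-2}$. The integral is thus at most $23\omega/\ell^2\le\lambda/2$.

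*The inverse.* Let $N_+$ and $N_-$ be the numbers of points of the two kinds. Each is Poisson with mean $\omega$. The vector $v_-$ is an eigenvector of $T$ with eigenvalue

$$
T_-=1-\kappa+N_-/\ell .
$$

Let $V$ be the $N_+\times(p-2)$ matrix whose rows are the copies of $\zeta$. By the Schur complement and Woodbury formulas,

$$
T_+:=\frac1{v_+^TT^{-1}v_+}=1-\kappa+\frac1\ell\,\mathbf 1^T(I+VD_1^{-1}V^T)^{-1}\mathbf 1 .
$$

Write $VV^T=I+O$, where $O$ has zero diagonal. We have $D_1\preceq I$ and $2I+O\succeq I$, together with the identity $(2I+O)^{-1}=\frac12I-\frac12(2I+O)^{-1}O$. Hence

$$
T_+\le1-\kappa+\frac1{2\ell}\big(N_++\sqrt{N_+}\,\|O\mathbf 1\|\big).
$$

Since the rows of $V$ are independent and centered,

$$
\mathrm E\|O\mathbf 1\|^2=\omega^2\ell^{-4}\sum_{k\ge3}\theta_k^4\le\omega^2/\ell^2=\omega\lambda/50 .
$$

So with probability at least $1-200/\omega-2\lambda>0.8$, we have $|N_\pm-\omega|\le\omega/10$ and $\|O\mathbf 1\|\le\sqrt\omega/10$. On this event $T_+\le1-0.3\kappa$ and $T_-\ge1-0.1\kappa$. Therefore

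$$
(T^{-1})_{12}=\frac12\Big(\frac1{T_+}-\frac1{T_-}\Big)\ge\frac\kappa{10}=\frac{\lambda\ell}{500}.
$$

Multiplying by $\sqrt{\theta_1\theta_2}>1/2$ completes the proof. $\square$

### 4.3 Optimality of the threshold and the size of the multiplier

Let $t^*$ be the infimum of the constant thresholds that are familywise sound for all $n\ge C_0p$ and all distributions with precision spectrum $\theta$ and $\Lambda\le\lambda$. Define $t_1^*$ in the same way for edgewise soundness.

**Theorem 3.** (Optimal threshold) *For every spectrum with $\theta_2\ge\theta_1/2$, every $\lambda>0$ and every $\delta\le1/4$,*

$$
\min(t^*,\theta_1)\asymp\min(\psi,\theta_1),\qquad\min(t_1^*,\theta_1)\asymp\min(\psi_1,\theta_1).
$$

*The lower bounds hold at every sufficiently large $n$.*

*Proof.* The upper bounds follow from Theorem 1 if (3.1) holds, and from $\psi\ge\psi_1\ge c_0\theta_1$ otherwise.

For the lower bounds, rescale $X$ so that $\theta_1=1$, and note that $t^*\ge t_1^*$. Lemma 6 with $r=2$ gives $t_1^*\ge\tau_1/50$.

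Next let $r$ be the number of indices with $\theta_k\ge\tau/2$. Then $r\ge2$, because $\tau\le\theta_1$. Also $s_r\ge\tau-\theta_{r+1}\ge\tau/2$. Lemma 6 now gives $t^*\ge\tau/50$.

It remains to prove $t_1^*\ge c\min(\lambda\|\theta\|_2,1)$. Let $\lambda'=\min(\lambda,1/\ell)$. Since $\|\theta\|_2\le\ell+2$ and $\tau_1\ge\min(1,\sqrt\lambda)$,

$$
\min(\lambda\|\theta\|_2,1)\le\lambda'\ell+2\tau_1 .
$$

If $\lambda'\ell^2\ge10^5$, Lemma 7 applied with $\lambda'$ gives $t_1^*\ge\lambda'\ell/1000$. Otherwise $\lambda'\ell\le\min(1,10^{5/2}\sqrt\lambda)\le10^{5/2}\tau_1$. $\square$

**Theorem 4.** (Smallest sound multiplier) *Let $\mu^*$ be the infimum of the $\mu$ for which $\mu t^{(m)}$ is sound for all $n\ge C_0p$ and all distributions with finite fourth moments and invertible covariance. Up to absolute constant factors, $z\mu^*$ is as follows.*

| Threshold | Edgewise | Familywise |
|---|---|---|
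| $t^{(p)}$, Bounliphone and Blaschko | $p^{1/8}+\delta^{-1/2}$ | $p^{1/8}+\delta^{-1/2}$ |
| $t^{(1)}$, Popordanoska et al. | $p^{1/4}+\delta^{-1/2}$ | $\sqrt{p/\delta}$ |

*Proof. Upper bounds.* Take $\lambda=\Lambda$. By (2.2),

$$
t^{(p)}\ge z\sqrt\lambda\,\|\hat\theta\|_4^2,\qquad t^{(1)}\ge z\sqrt\lambda\,\hat\theta_1^2 .
$$

Since $|\hat\Theta_{ij}|\le\hat\theta_1$, the thresholds of Theorem 2 remain sound when capped at $\hat\theta_1$. Taking $r=p$ and using $\min(a,b)\le\sqrt{ab}$, we get

$$
\min\big(\psi(\hat\theta),\hat\theta_1\big)\le\sqrt{\lambda/\delta}\,\|\hat\theta\|_4^2+\big(\lambda\hat\theta_1^3\|\hat\theta\|_2\big)^{1/2}.
$$

The same bound holds for $\psi_1$ with $\hat\theta_1^2$ in place of $\|\hat\theta\|_4^2$. The first row follows from $\hat\theta_1\le\|\hat\theta\|_4$ and $\|\hat\theta\|_2\le p^{1/4}\|\hat\theta\|_4$. The second follows from $\|\hat\theta\|_2\le\sqrt p\,\hat\theta_1$ and $\|\hat\theta\|_4^2\le\sqrt p\,\hat\theta_1^2$.

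*Lower bounds.* Use the spectra

$$
\theta=(1,1,p^{-1/4},\dots,p^{-1/4})\ \text{ for }m=p,\qquad\theta=(1,\dots,1)\ \text{ for }m=1 .
$$

In both cases $\sum_{k\le m}\theta_k^4\le3$. In Lemma 5 we have $T\succeq I/2$, so with probability tending to one, $\hat\theta_k\le3\theta_k$ for all $k$. If $z\sqrt{2\lambda}\le1/6$, then on this event

$$
t^{(m)}\le45z\sqrt\lambda .\tag{4.2}
$$

For small $\lambda$, comparing (4.2) with Lemma 6 for $r=2$ shows that edgewise soundness requires $z\mu\ge c\delta^{-1/2}$. For the flat spectrum, the choice $r=p$ shows that familywise soundness requires $z\mu\ge c\sqrt{p/\delta}$.

If $\ell\ge10^5/\delta$, take $\lambda=1/\ell$. Then both (4.2) and Lemma 7 apply, and edgewise soundness requires $z\mu\ge c\sqrt\ell$. If $\ell<10^5/\delta$, the same inequality follows from $z\mu\ge c\delta^{-1/2}$. Finally, $1+\sqrt\ell\asymp p^{1/8}$ for the first spectrum and $1+\sqrt\ell\asymp p^{1/4}$ for the second. $\square$

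## 5 Discussion

Theorem 4 is compatible with the published simulations. For a fixed distribution, the linear term of $\hat\Theta_{ij}-\Theta_{ij}$ has standard deviation at most $\sqrt\Lambda\,\theta_1^2$, so $\mu=1$ is edgewise sound in the limit $n\to\infty$. This limit is not uniform over distributions, even when $\lambda_{\max}$ is known exactly. Our examples have a kurtosis that grows with $n$.

The original formula can also be too conservative. Fix $\delta$, and take $\lambda=p^{-1/2}$ and $\theta=(1,1,p^{-1/8},\dots,p^{-1/8})$. Its leading term $\sqrt\lambda\,\|\theta\|_4^2$ is then of order one, while $\psi$ is of order $p^{-1/8}$.

The lower bounds concern thresholds on $|\hat\Theta_{ij}|$, and do not rule out better tests based on robust or debiased statistics. We have not treated the range $p<n<C_0p$, or proved optimality when $\theta_2$ is much smaller than $\theta_1$. The constants have not been optimized, so the results identify orders of magnitude and do not provide a practical calibration.

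## 6 Conclusion

We have identified the smallest threshold on the empirical precision matrix that is justified by its spectrum and the largest eigenvalue of $\operatorname{Cov}(\hat\Sigma)$. This settles how far the dependence of the eigenvalue test on the number of variables can be reduced. For a flat spectrum, the growth of order $\sqrt p$ in the original threshold is necessary for familywise soundness. Across all spectra, a further factor of order $p^{1/8}$ is necessary and sufficient at any fixed level.

## Appendix A: Derivation of the positivity of the path

We prove Lemma 2. Let $M=2^{-11}(I/d+B^2/\|B\|_F^2)$. For symmetric $A$, define

$$
F(A)=\min_{u:\ uI\succ A}\big\{u+\operatorname{Tr}[M(uI-A)^{-1}]\big\}.
$$

The minimum is attained because $M\succ0$. The function $F$ is monotone in $A$ and satisfies

$$
A\preceq F(A)I,\qquad F(A+sI)=F(A)+s,\qquad F(0)=2\sqrt{\operatorname{Tr}M}=1/16 .
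$$

Fix $A$ and its minimizer $u$. Put $R=(uI-A)^{-1}$ and $\rho=RMR$. Stationarity in $u$ gives $\operatorname{Tr}\rho=1$. By the definition of $M$, it follows that

$$
\|R\|_F\le C\sqrt d,\qquad\operatorname{Tr}R\le Cd,\qquad\|BR\|_F\le C\|B\|_F.\tag{A.1}
$$

Let $\Xi=I/n-yy^T$, which has mean zero, and let $\Delta=F(A+\Xi)-F(A)$.

*The mean of $\Delta$.* If $C_0$ is large enough, (A.1) gives $\|R\|\le n/2$. Then $\Xi\preceq\frac12R^{-1}$, and so $(R^{-1}-\Xi)^{-1}\preceq2R$. We bound $F(A+\Xi)$ using the same $u$ and the identity

$$
(R^{-1}-\Xi)^{-1}=R+R\Xi R+R\Xi(R^{-1}-\Xi)^{-1}\Xi R .
$$

This gives $\Delta\le\operatorname{Tr}(\rho\,\Xi)+2\operatorname{Tr}(\rho\,\Xi R\,\Xi)$. Since $\|\rho\|_F\le1$, Cauchy–Schwarz with (3.3) and (A.1) yields

$$
\mathrm E\Delta\le2\,\mathrm E\big[(y^T\rho y)(y^TRy)\big]\le\frac{2\operatorname{Tr}R}{n^2}+\frac2n\|B\|\,\|BR\|_F\le\frac Cn\Big(\frac dn+\eta\Big).
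$$

*The second moment of $\Delta$.* The function minimized in $F$ is jointly convex in $(u,A)$, with gradient $(0,\rho)$ at the minimizer. Hence $\Delta\ge\operatorname{Tr}(\rho\,\Xi)$. Monotonicity gives $\Delta\le1/n$. By (3.3),

$$
\mathrm E\Delta^2\le n^{-2}+\|B\|^2/n\le2\|B\|^2/n .
$$

*The whole path.* Apply these bounds conditionally along $A_k=kI/n-S_k$. We obtain

$$
F(A_k)\le\frac1{16}+C\Big(\frac dn+\eta\Big)+N_k,
$$

where $N_k$ is a martingale with $N_0=0$ and $\mathrm EN_n^2\le2\|B\|^2$. By Lemma 1 and (3.1), $\eta\le Cc_0$ and $\|B\|^2\le Cc_0\delta$. Choose $C_0$ large and $c_0$ small, so that the middle term is at most $1/16$ and $128\|B\|^2\le\delta/8$.

By Doob's inequality, $\max_kN_k\le1/8$ with probability at least $1-\delta/8$. On this event $A_k\preceq I/4$ for every $k$, which is (3.4). $\square$
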